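# Rate-Limited Neural-ESO: An Asymptotically Sharp Lipschitz Margin for Regional Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract**—The largest admissible Lipschitz constant $L_N$ of the learned prior in a Neural Extended State Observer (Neural-ESO) is studied in this letter. The published small-gain certificate assumes a bounded control rate, and we show that it never covers $L_N\ge1$. We instead place an ideal continuous-time rate limiter in the loop, for double-integrator axes under PD control that is at least critically damped. Every prior with $L_N<2\omega_o/(9\kappa\sqrt{k_p})$ then keeps the errors bounded, provided the initial errors, the disturbance rate and the reference derivatives are small relative to the rate limit. Here $\omega_o$ is the observer bandwidth, $k_p$ is the proportional gain, and $\kappa$ is an explicit norm factor. It equals $1$ for the maximum norm when $k_p\ge2$, and it tends to $1$ as $k_p$ grows for the Euclidean norm on one axis. The constant $2/9$ cannot be raised. For any larger constant and any fixed PD gains, a linear prior produces unbounded error from arbitrarily small perturbations of hover, once the observer is fast enough and the delay is short enough.

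**Index Terms**—Machine Learning for Robot Control, Robust Control, Rate Saturation, Relay Feedback

## I. INTRODUCTION

A learned disturbance model that reads the previous control input closes an extra feedback loop. The usual safeguard is to bound the Lipschitz constant of the network, which also restricts what it can learn. A designer therefore needs to know how large this bound may be.

In learning-based control, Neural-Lander [2] uses spectral normalization to make the extra loop a contraction. Neural-ESO, due to Zhang et al. [1], adds an extended state observer (ESO) [3], [4] that corrects the network online. Its boundedness proof needs a small-gain condition on $L_N$ and a bounded control derivative. On the vehicle, the latter is enforced by limiting control increments [1, Remark 2]. The limiter does not appear in the analyzed dynamics, however, and no converse result is given.

A second line of work models constraints explicitly. Herbst [5] feeds the rate-limited input to the ESO. Le et al. [6] enforce input and rate bounds in disturbance-rejection control and prove semi-global practical stability. Lu et al. [7] bound the observer error for any frozen network by projecting the learned signal, which changes the architecture. In classical relay theory, Fuller [8] showed that saturated linear feedback cannot globally stabilize three integrators, and relay oscillations can be analyzed exactly by following the switches [9], [10]. We use that technique together with positively invariant sets [11]. To our knowledge, these works give neither a sharp Lipschitz margin nor the exact tolerance of a rate-limited PD loop to arbitrary bounded command errors.

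We consider three research questions (RQs), all for the translational model used in the experiments of [1]. *RQ1* (How far does the existing certificate reach?) has the answer $L_N<1$ at best. For *RQ2* (What does the limiter add?), we obtain a regional margin that grows linearly with the observer bandwidth. For *RQ3* (Can more be gained?), we show that a large prior turns the limiter into a relay with hysteresis whose oscillation grows without bound.

This letter makes three contributions:

1. We prove that a rate-limited double integrator, started near rest and with $k_d\ge2\sqrt{k_p}$, has critical command-error amplitude exactly $2L_u/(3\sqrt{k_p})$, where $L_u$ is the rate limit (Lemmas 3 and 4).
2. Under the same damping condition, we prove regional boundedness of the rate-limited Neural-ESO for $L_N<2\omega_o/(9\kappa\sqrt{k_p})$, at every bandwidth and delay (Theorem 1).
3. We construct a prior showing that $2/9$ is optimal in the limit of a fast observer and a short delay (Theorem 2).

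Section II reviews the architecture and its certificate. Section III adds the limiter. Section IV proves boundedness, Section V gives the matching example, and Section VI concludes.

## II. Preliminaries

### A. System Dynamics and Control Law

With unit mass and gravity compensated, the translational model is

$$\ddot q=u+f,\qquad q\in\mathbb R^n, \tag{1}$$

where $f$ is the total disturbance. For a reference $q^\star$ and error $e=q^\star-q$, the command is

$$u_0=\ddot q^\star+k_pe+k_d\dot e-f_N-\Delta\hat f, \tag{2}$$

with scalar gains $k_p,k_d>0$. The prior is $f_N=h(z)$, where $z(t)=(q(t),\dot q(t),u(t-T_s))$ and $T_s>0$. We write $|\cdot|$ for the maximum norm and set

$$\omega_c=\sqrt{k_p},\qquad k=k_d/\omega_c .$$

Critical damping corresponds to $k=2$.

### B. Extended State Observer Design

The observer of [1], with all poles at $-\omega_o$, is

$$
\begin{aligned}
\dot{\hat x}_1&=\hat x_2+3\omega_o\tilde x_1,\\
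\dot{\hat x}_2&=u+f_N+\Delta\hat f+3\omega_o^2\tilde x_1,\\
\tfrac{d}{dt}\Delta\hat f&=\omega_o^3\tilde x_1 .
\end{aligned}\tag{3}
$$

Let $\tilde x_1=q-\hat x_1$, $\tilde x_2=\dot q-\hat x_2$, $\Delta f=f-f_N$ and $\tilde f=\Delta f-\Delta\hat f$. For any input $u$, the error $\tilde e=(\tilde x_1,\tilde x_2,\tilde f)$ satisfies

$$
\dot{\tilde e}=A\tilde e+B\dot{\Delta f},\qquad
A=\begin{bmatrix}-3\omega_oI&I&0\\-3\omega_o^2I&0&I\\-\omega_o^3I&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\I\end{bmatrix}. \tag{4}
$$

### C. The Existing Small-Gain Certificate

The proof of [1, Theorem 1] takes $u=u_0$. It requires positive definite $P,Q$ with $A^\top P+PA=-Q$ and, in particular,

$$\lambda_{\min}(Q)>2L_N\|PB\|_2 . \tag{5}$$

**Lemma 1.** *Condition (5) implies $L_N<1$.*

*Proof.* We have $\|AB\|_2=1$ and $B^\top QB=-(AB)^\top PB-(PB)^\top AB$. Hence $\lambda_{\min}(Q)\le2\|PB\|_2$. ∎

**Remark 1.** Without a limiter, no analysis can certify $L_N>1$. For $h(z)=-L_Nu(t-T_s)$, the characteristic equation is $\exp(sT_s)=L_N(1+O(1/s))$. It has a chain of roots whose real parts tend to $(\ln L_N)/T_s$, as is usual for neutral delay equations [12].

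## III. The Rate-Limited Neural-ESO

### A. The Limiter

We model the increment limit by the ideal rate limiter

$$\dot u_i\in L_u\operatorname{Sgn}(u_{0,i}-u_i)\quad\text{a.e.},\qquad i=1,\dots,n, \tag{6}$$

where $\operatorname{Sgn}(0)=[-1,1]$. Thus $u$ follows $u_0$ when it can, and otherwise moves toward it at full rate. The observer and the prior receive the applied input $u$. The initial input history is $L_u$-Lipschitz.

For locally Lipschitz $u_0$, the monotone inclusion (6) has a unique solution, and $u_0\mapsto u$ is nonexpansive in the supremum norm. The command depends on $u$ only through integrals and the delay. Picard iteration therefore gives a unique closed-loop solution for all positive time.

### B. Prior Class and Lipschitz Margin

Fix a seminorm on $\mathbb R^{3n}$ with $\|(z_1,z_2,z_3)\|\ge|z_3|$. A prior is *$L_N$-Lipschitz* if $|h(z)-h(z')|\le L_N\|z-z'\|$. Define

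$$\kappa=\max\Big\{\|z\|:\ |z_1|\le\tfrac{9}{8k_p},\ |z_2|\le\sqrt{2/k_p},\ |z_3|\le1\Big\}. \tag{7}$$

For the maximum norm, $\kappa=1$ when $k_p\ge2$. For $\|z\|=|z_3|$, which describes priors that read only the input, $\kappa=1$ always. For the Euclidean norm, the class contains that of [1], and

$$\kappa^2=n\Big(1+\frac2{k_p}+\frac{81}{64k_p^2}\Big).$$

*Hover* means $q^\star\equiv0$ and $f\equiv0$, with equilibrium $q=\dot q=u=0$, $\tilde e=0$. The *Lipschitz margin* $L^*$ is the supremum of those $L_N$ for which, with every $L_N$-Lipschitz prior, all hover solutions starting sufficiently near equilibrium have bounded tracking error.

## IV. Nonlinear Stability Analysis

We first reduce each axis to a triple integrator under a perturbed relay. We then construct an invariant set for every perturbation amplitude below $2/3$, and finally close the loop through the observer.

### A. Tracking Error Dynamics

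By (1) and (2), $u_0-u=\ddot e+k_d\dot e+k_pe+\tilde f$. Fix an axis $i$, and let primes denote derivatives in $\tau=\omega_ct$. Set

$$\xi=-\frac{\omega_c^3e_i}{L_u},\qquad v=\xi',\qquad a=\xi'',\qquad j=\xi''',$$

$$\sigma=a+kv+\xi,\qquad w=\frac{\omega_c\tilde f_i}{L_u},\qquad \nu=\frac{\dot f_i-\dddot q^{\,\star}_i}{L_u}.$$

Then $u_{0,i}-u_i=(L_u/\omega_c)(w-\sigma)$, so the state $X=(\xi,v,a)$ obeys

$$j\in\operatorname{Sgn}(w-\sigma)+\nu . \tag{8}$$

### B. Observer Error Dynamics

The impulse response of (4) from $\dot{\Delta f}_i$ to $\tilde f_i$ is

$$K(t)=\big(1+\omega_ot+\tfrac12\omega_o^2t^2\big)\exp(-\omega_ot),\qquad\int_0^\infty K=\frac3{\omega_o}. \tag{9}$$

In the coordinates $(\omega_o^2\tilde x_1,\omega_o\tilde x_2,\tilde f)$, the matrix $A$ is $\omega_o$ times a fixed Hurwitz matrix. Hence, for an absolute constant $C$,

$$|\tilde f(t)|\le C\big(\omega_o^2|\tilde x_1(0)|+\omega_o|\tilde x_2(0)|+|\tilde f(0)|\big)+\frac3{\omega_o}\operatorname*{ess\,sup}_{[0,t]}|\dot{\Delta f}|. \tag{10}$$

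### C. Tolerance of the Limiter Loop

Let $k\ge2$, and write $k=c+1/c$ with $0<c\le1$. Put

$$b=1-a^2,\qquad y=v-\tfrac b2,\qquad\phi(a)=a-\tfrac{a^3}3 .$$

The critical amplitude will be $\max_{a\ge0}\phi(a)=2/3$. Define

$$
\begin{aligned}
U(v,a)&=\tfrac k2b+\phi(a)-av-cy^2,\\
D(v,a)&=\tfrac12\big[U(v,a)+U(-v,-a)\big]=\tfrac k2b-av-cv^2-\tfrac c4b^2,\\
p(v,a)&=v+a^2+(k+2cy)a .
\end{aligned}
$$

Since $\sigma-U=\xi+av+a^3/3+ky+cy^2$ and $y'=(1+j)a$, we get

$$(\sigma-U)'=(1+j)\,p . \tag{11}$$

Thus the surface $\sigma=U$ consists of trajectories with $j=-1$. The next lemma shows that wherever the state could cross this surface outward, the limiter is forced to decrease $u$ at full rate. Let

$$\mathcal S=\{(v,a):\ D\ge0,\ \text{and } cy\le\tfrac13\text{ if }a<0\}.$$

If $D\ge0$, then $\frac k2(a^2-1)\le\frac{a^2}{4c}\le\frac k4a^2$, so $a^2\le2$. It follows that $\mathcal S$ is compact.

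**Lemma 2.** *On $\mathcal S$, $p\ge0$ implies $U\ge2/3$.*

*Proof.* Let $d=1-a$, $r=d^2(2+a)/3$ and $G(a)=\frac13+\frac a2-a^2+\frac{a^3}6$. Expansion gives

$$U-\tfrac23=D+cvb-r, \tag{12}$$

$$U-\tfrac23=\frac{(1-c)^2}{2c}\,b+G(a)-ay-cy^2, \tag{13}$$

$$cp=(1+2ca)\,cv+a(1+ca+c^2a^2), \tag{14}$$

$$p=ka+\tfrac12(1+a^2)+(1+2ca)\,y . \tag{15}$$

The function $U$ is concave in $v$. For $-\frac13\le a\le1$, (12) gives

$$U(-a/c,a)-\tfrac23\ \ge\ db-\tfrac14b^2-r=\tfrac1{12}d^3(1+3a)\ \ge0 . \tag{16}$$

**1. The case $a\ge1$:** Here $b\le0$, and $D\ge0$ gives $v\le kb/(2a)$. Since $ck\ge1$,

$$cvb\ge\frac{b^2}{2a}\ge2d^2\ge r .$$

The claim follows from (12).

**2. The case $0\le a<1$:** Here $r\le\frac23db$, so (12) settles $cv\ge\frac23d$. By (14), $p\ge0$ implies $cv\ge-a$. By concavity and (16), it remains to check the endpoint $cv=\frac23d$. There,

$$cD\ge\tfrac12b-\tfrac23d\big(a+\tfrac23d\big)=d\Big(\frac{1+a}2-\frac{4+2a}9\Big)\ge0,$$

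and (12) applies again.

**3. The case $a=-\alpha<0$:** Let $x=c\alpha$. By (14),

$$(1-2x)\,c^2v\ge x-x^2+x^3 . \tag{17}$$

The right side is positive and equals $2x-1+(x-1)^2(x+1)$. If $x\ge\frac12$, this forces $c^2v\le-1$. Then $D<\frac k2-c^{-3}\le0$, a contradiction. So $x<\frac12$, and (17) together with $cy\le\frac13$ gives

$$\alpha\le cv\le\tfrac13+\tfrac{cb}2\le\tfrac56 .$$

Suppose first that $\alpha\le\frac13$. By concavity and (16), it suffices to check $cy=\frac13$. We have $b\ge\frac89$ and $G(-\alpha)\ge\frac13-\alpha$, so (13) gives

$$U-\tfrac23\ge\frac{4(1-c)^2}{9c}+\Big(\frac13-\alpha\Big)\Big(1-\frac1{3c}\Big).$$

Both terms are nonnegative if $c\ge\frac13$. Otherwise the sum is at least $\frac{16}{81c}-\frac1{9c}>0$.

Suppose now that $\eta=\alpha-\frac13>0$. By (15) and $cy\le\frac13$,

$$c\alpha+\frac\eta c\le\frac{1+\alpha^2}2-\frac{2\alpha}3=\frac13+\frac{\eta(\alpha-1)}2\le\frac13 .$$

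Hence $\eta\le\frac{1-c}{3(1+c)}\le\frac13$. This gives $b\ge\frac59$ and $\frac{(1-c)^2}{2c}\ge18\eta^2$. Since $k\alpha>\frac12(1+\alpha^2)$, (15) also gives $y>0$, and so $-ay-cy^2=y(\alpha-cy)\ge0$. Finally,

$$G(-\alpha)=\tfrac4{81}-\tfrac{11}9\eta-\tfrac76\eta^2-\tfrac16\eta^3\ge\tfrac4{81}-\tfrac{11}9\eta-\tfrac{11}9\eta^2 .$$

Thus (13) yields $9(U-\frac23)\ge79\eta^2-11\eta+\frac49$. This quadratic has negative discriminant, so it is positive. ∎

**Lemma 3.** *For $k\ge2$ and $0<\lambda<2/3$ there is $\delta>0$ with the following property. If $X$ solves (8) on $[0,T]$ with $|w|\le\lambda$, $|\nu|\le\delta$ and $|X(0)|\le\delta$, then on $[0,T]$*

$$|\xi|\le\tfrac k2+\tfrac14,\qquad|v|\le\tfrac98,\qquad|a|\le\sqrt2 . \tag{18}$$

*Proof.* Let $W(X)=\sigma+ma-U(v,a)$ for a small $m>0$. By (11),

$$W'=(1+j)(p+m)-m . \tag{19}$$

Since $U(0,0)>0$, both $W(X)$ and $W(-X)$ are initially negative for small $\delta$. In Steps 1 and 2 we work on any initial interval on which both are nonpositive. The constants in $O(\cdot)$ depend only on $k$.

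**1. Acceleration and $\sigma$:** We have $2D=-W(X)-W(-X)\ge0$, so $|a|\le\sqrt2$. Maximizing (13) over $y$ gives

$$U\le\frac k2-\Big(\frac c2+\frac1{4c}\Big)a^2+\frac a2+\frac{a^3}6\le\frac k2+\frac18 .$$

For the last step, note that $\frac c2+\frac1{4c}>0.7$. The terms in $a$ then sum to at most $a(1-a)/2$ when $a\le1$, and to at most $0.04a^2$ when $1\le a\le\sqrt2$. Therefore $|\sigma|\le\frac k2+\frac18+2m$.

**2. Position and velocity:** Let $g$ be the impulse response of $1/(s^2+ks+1)$. It is nonnegative and unimodal, with $\int g=1$ and $\int|g'|=2g_{\max}$. The identity $g'+kg+\int_0^\tau g=1$ gives $g_{\max}<1/k$. Direct maximization gives

$$g_{\max}=\exp(-\ell\coth\ell)\le\exp(-1),\qquad\ell=\ln(1/c),$$

with the limiting value at $c=1$. Since $\xi''+k\xi'+\xi=\sigma$,

$$|\xi|\le\tfrac k2+\tfrac18+O(m+\delta),\qquad|v|\le\bar v+O(m+\delta),\qquad\bar v=\tfrac98kg_{\max}<\tfrac98 .$$

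This proves (18) on the interval when $m$ and $\delta$ are small.

We also have $\bar v<\frac12+\frac1{3c}$. For $c<\frac15$ this follows from $\bar v<\frac98$. For $c\ge\frac15$ it follows from $\bar v<\frac5{12}k$ and $(5c-1)(c-1)\le0$.

While $a<0$, the quantity $v+a^2/(2+2\delta)$ is nonincreasing, because $j\ge-1-\delta$. Going back to the last zero of $a$, or to time $0$, we find

$$y+\tfrac12=v+\tfrac12a^2\le\bar v+O(m+\delta)\qquad\text{whenever }a<0 .$$

Hence $(v,a)\in\mathcal S$ for small $m$ and $\delta$.

**3. Invariance:** Fix $\lambda'\in(\lambda,\frac23)$. By Lemma 2 and compactness, there is $p_0>0$ with $p<-p_0$ on $\mathcal S\cap\{U\le\lambda'\}$. Take $\bar p>1+\max_{\mathcal S}|p|$, and require also

$$m<\min\{1,\ p_0,\ (\lambda'-\lambda)/2\},\qquad\delta<m/\bar p .$$

Suppose that one of $W(\pm X)$ first vanishes at a time $\tau_*$. By the odd symmetry of (8), we may assume it is $W(X)$.

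If $U>\lambda'$ at $\tau_*$, then $\sigma=U-ma>\lambda$ there, so $1+j=\nu$ near $\tau_*$. If $U\le\lambda'$, then $p+m<0$ near $\tau_*$, while $1+j\ge-\delta$. In both cases (19) gives $W'\le\delta\bar p-m<0$ almost everywhere near $\tau_*$. This contradicts $W<0$ before $\tau_*$. ∎

### D. Closed-Loop Boundedness Proof

**Assumption 1.** The disturbance is Lipschitz in time, with $|\dot f|\le L_1$.

**Assumption 2.** The reference satisfies $\|(\dot q^\star,\ddot q^\star,0)\|\le L_2$ and $|\dddot q^{\,\star}|\le L_3$.

**Theorem 1** (Regional boundedness). *For $k\ge2$ and $0<\lambda_0<2/3$ there is $\delta>0$, depending only on $k$ and $\lambda_0$, with the following property. Consider (1)–(3) and (6) with an $L_N$-Lipschitz prior, under Assumptions 1 and 2. Suppose that*

$$\frac{3\omega_c}{\omega_o}\Big(\kappa L_N+\frac{L_1+L_NL_2}{L_u}\Big)\le\lambda_0,\qquad L_1+L_3\le\delta L_u, \tag{20}$$

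*and that at time $0$*

$$\omega_c^2|e|+\omega_c|\dot e|+|\ddot e|+\omega_o^2|\tilde x_1|+\omega_o|\tilde x_2|+|\tilde f|\le\delta L_u/\omega_c .$$

*Then $\tilde e$ is bounded, and for all $t\ge0$*

$$|e|\le\frac{(2k+1)L_u}{4\omega_c^3},\qquad|\dot e|\le\frac{9L_u}{8\omega_c^2},\qquad|\tilde f|\le\frac{2L_u}{3\omega_c}.$$

*Proof.* Fix $\lambda\in(\lambda_0,\frac23)$. Take $\delta$ from Lemma 3, and reduce it so that $\delta<\lambda$ and $\lambda_0+C\delta<\lambda$.

Suppose that $\omega_c|\tilde f|/L_u$ first reaches $\lambda$ at a time $T$. Up to that time, Lemma 3 applies on every axis. By (6), (7) and (18), $\|\dot z\|\le\kappa L_u+L_2$, and so

$$|\dot{\Delta f}|\le L_1+L_N(\kappa L_u+L_2). \tag{21}$$

Then (10) and (20) give $\omega_c|\tilde f(T)|/L_u\le C\delta+\lambda_0<\lambda$, a contradiction. Hence (18) and (21) hold for all time, and (4) shows that $\tilde e$ is bounded. ∎

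**Remark 2. Tuning guideline:** Choose $k_d\ge2\omega_c$ and $\omega_o>\frac92\kappa L_N\omega_c$. Any given $L_1,L_2,L_3$ and any bounded set of initial errors are then admitted once $L_u$ is large enough. The guarantee is boundedness, so a sustained oscillation is not excluded.

## V. A Destabilizing Prior

We now take $h(z)=-L_Nu(t-T_s)$. This prior is $L_N$-Lipschitz both in our sense and in that of [1]. While the limiter ramps, the observer lags behind the prior by about $3L_NL_u/\omega_o$, and this lag postpones the next reversal. We first analyze the resulting ideal relay and then show that the true loop follows it. In this section $k>0$ is arbitrary and $\nu=0$.

### A. The Ideal Relay

**Lemma 4.** *Let $\lambda>2/3$. Start from $X=0$ with $j=1$, and reverse $j$ whenever $j\sigma$ reaches $\lambda$. There are infinitely many switches, $j\sigma$ arrives at each with positive slope, and $\sigma$ is unbounded.*

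*Proof.* Let $I_\pm=\xi+kv+\frac13a^3\pm(av+\frac k2a^2)$. Then

$$I_\pm'=(1\pm j)(v+ka\pm a^2),\qquad I_++I_-=2\big(\sigma-\phi(a)\big),$$

and $I_\pm=\sigma$ when $a=0$.

Suppose that at some time $a=0$, $j=1$ and $\sigma=-s_i\le0$. This holds initially with $s_0=0$. From then on $\sigma''=k+a\ge k$, so $\sigma$ reaches $\lambda$ with positive slope and with $a>0$. At this switch $I_-=-s_i$, and therefore

$$s_{i+1}:=I_+=s_i+2\big(\lambda-\phi(a)\big)\ge s_i+2\big(\lambda-\tfrac23\big). \tag{22}$$

In particular $I_+>I_-$, so $v>-ka/2$. At a time $s\in[0,a]$ after the switch, with $v,a$ denoting the values at the switch,

$$\sigma=\lambda+(ka+v-1)s+\frac{a-k}2s^2-\frac{s^3}6\ \ge\ \lambda-\phi(s)>0 .$$

So the acceleration returns to zero before any further switch. At that time $j=-1$ and $\sigma=s_{i+1}$. The argument repeats with all signs reversed, and (22) gives $s_i\to\infty$. ∎

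**Remark 3.** This trajectory solves (8) with $w=\lambda j$. For $k\ge2$, Lemmas 3 and 4 therefore identify $2L_u/(3\omega_c)$ as the exact critical amplitude of an additive command error, with or without an observer.

### B. A Uniform Bound on Bounded Solutions

We use the Landau–Kolmogorov inequality [13]. If $\psi$ is bounded on a line or half-line and $\psi''$ is Lipschitz, then

$$\|\psi^{(i)}\|_\infty\le C_0\|\psi\|_\infty^{1-i/3}\|\psi'''\|_\infty^{i/3},\qquad i=1,2, \tag{23}$$

where $C_0$ is an absolute constant.

**Lemma 5.** *There is $M=M(k,\lambda)$ such that every solution of (8) on $\mathbb R$ with $\nu=0$, $|w|\le\lambda$ and bounded $\xi$ satisfies $|\sigma|\le M$.*

*Proof.* By (23), it suffices to bound $\xi$ uniformly. Suppose instead that $\sup|\xi_l|=R_l^3\to\infty$ along a sequence of such solutions. Shift time so that $|\xi_l(0)|\ge R_l^3/2$, and put $\psi_l(s)=R_l^{-3}\xi_l(R_ls)$.

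We have $|\psi_l|\le1$ and $|\psi_l'''|\le1$. By (23), a subsequence converges locally in $C^2$ to a function $\psi$ with $\psi(0)\ne0$, with $\psi,\psi',\psi''$ bounded, and with $\psi''$ Lipschitz. In the rescaled time, $R_l^{-3}(\sigma_l-w_l)\to\psi$ locally uniformly. Hence $\psi'''=-\operatorname{sign}\psi$ wherever $\psi\ne0$.

The bounded function $H=\frac12\psi'^2-\psi\psi''$ therefore satisfies $H'=|\psi|$. So $\psi$ is integrable, and being Lipschitz it tends to zero at $\pm\infty$. By (23) on half-lines, so does $H$. Thus $\int|\psi|=0$, a contradiction. ∎

### C. Divergence of the Closed Loop

**Theorem 2** (Divergence from hover). *For $k>0$ and $\lambda>2/3$ there is $\varepsilon_0>0$ with the following property. Suppose that*

$$\varepsilon:=\omega_cT_s+\frac{\omega_c}{\omega_o}\le\varepsilon_0,\qquad L_N=\frac{\lambda\omega_o}{3\omega_c},\qquad h(z)=-L_Nu(t-T_s).$$

*Then the hover loop has a solution on $\mathbb R$ that tends to the equilibrium as $t\to-\infty$ and has unbounded tracking error as $t\to+\infty$.*

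*Proof.* Keep all axes but one at rest. Let $\rho=\omega_o/\omega_c$ and $\theta=\omega_cT_s$. We take the solution of (4) given by convolution from $-\infty$. By (9),

$$w(\tau)=\lambda\int_0^\infty\mu(s)\,j(\tau-\theta-s)\,ds,\qquad\mu(s)=\frac\rho3\Big(1+\rho s+\frac{\rho^2s^2}2\Big)\exp(-\rho s). \tag{24}$$

Here $\mu$ is a probability density with mean $2/\rho$, so $|w|\le\lambda$. Write $\lambda-w$ as a convolution with $1-j\ge0$ and differentiate. Since $\mu'\ge-\rho\mu$, we obtain

$$w'(\tau)\le\rho\Big[\lambda-w(\tau)-\frac\lambda3\big(1-j(\tau-\theta)\big)\Big]\quad\text{a.e.} \tag{25}$$

Let $\bar X$ be the trajectory of Lemma 4, with switching times $\tau_1<\tau_2<\cdots$, and set $\tau_0=0$. All limits below are for $\varepsilon\to0$. We construct solutions with $X(0)\to0$ that satisfy the following for every fixed $i\ge0$:

> $(\mathrm P_i)$ For each $\eta>0$ and all small enough $\varepsilon$, we have $(-1)^i(w-\sigma)>0$ on $[\tau_i+\eta,\ \tau_{i+1}-\eta]$.

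Since $|j|\le1$, the properties $(\mathrm P_0),\dots,(\mathrm P_i)$ imply that $X\to\bar X$ uniformly on $[0,\tau_{i+1}]$.

**1. Leaving the equilibrium:** Consider the equation

$$\lambda\int_0^\infty\mu(s)\exp\big(-\beta(s+\theta)\big)\,ds=\beta^{-1}+k\beta^{-2}+\beta^{-3}.$$

At $\beta=1/\varepsilon$, Jensen's inequality bounds the left side below by $\lambda\exp(-2)$, while the right side is $O(\varepsilon)$. As $\beta\to\infty$, the left side decays exponentially. So there is a root $\beta>1/\varepsilon$.

For $\tau\le0$, set $\xi=\beta^{-3}\exp(\beta\tau)$. Then $w=\sigma$ and $0<j\le1$, so this is a solution. It tends to the equilibrium in backward time, and $X(0)=O(\varepsilon)$.

Continue it with $j=1$. This is a valid solution as long as $w>\sigma$, which we check on four ranges.

- On $(0,\theta]$, $w$ still follows the exponential solution, while $\sigma$ falls below it because $j<\exp(\beta\tau)$.
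- On $[\theta,\varepsilon]$, $\sigma'$ is bounded, while $\mu(s)\ge\frac\rho3\exp(-\rho s)$ gives
$$w'=\lambda\int_0^\infty\mu(\tau-\theta+s)\,\beta\exp(-\beta s)\,ds\ge\frac\lambda9\cdot\frac{\rho\beta}{\rho+\beta}\ge\frac\lambda{18\varepsilon}.$$
- On $[\varepsilon,\sqrt\varepsilon]$, we have $w\ge\lambda\int_0^{1/\rho}\mu>\lambda/5$ and $\sigma=o(1)$.
- On $[\sqrt\varepsilon,\tau_1-\eta]$, we have $w=\lambda-o(1)$ and $\sigma=\bar\sigma+o(1)$, and $\bar\sigma$ is bounded away from $\lambda$.

This proves $(\mathrm P_0)$. From here on we follow the unique forward solution.

**2. Locating the next switch:** Assume $(\mathrm P_0),\dots,(\mathrm P_i)$, and by symmetry take $i$ even. Let $\tau_*$ be the first zero of $w-\sigma$ after $(\tau_i+\tau_{i+1})/2$. Until then $j=1$. Since $w\le\lambda$ and $\bar\sigma$ reaches $\lambda$ with positive slope, $\tau_*$ exists and tends to $\tau_{i+1}$. On $J=[\tau_*,\tau_*+\sqrt\varepsilon]$ we therefore have

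$$\sigma=\lambda+o(1),\qquad1+ka+v>2\gamma, \tag{26}$$

for some $\gamma\in(0,1)$ independent of $\varepsilon$.

**3. The first delay interval:** We have $j=1$ on an interval of fixed length before $\tau_*$. By (24), $\lambda-w=o(1/\rho)$ on $[\tau_*,\tau_*+\theta]$, so (25) gives $w'\le\gamma$ there.

Wherever $w>\sigma$ on this interval, $j=1$ and $(w-\sigma)'<-\gamma$. Hence $w\le\sigma$ throughout. Where $w<\sigma$, we have $j=-1$. Almost everywhere on $\{w=\sigma\}$ the derivatives agree, so $j=w'-ka-v\le1-\gamma$. Thus $j\le1-\gamma$ almost everywhere on $[\tau_*,\tau_*+\theta]$.

**4. Completing the reversal:** Proceed through the rest of $J$ in steps of length $\theta$. On each step, $j(\tau-\theta)\le1-\gamma$ by induction. At almost every time with $w\ge\sigma$, (25) and (26) give

$$w'\le\rho\big(o(1)-\lambda\gamma/3\big)<\sigma',$$

uniformly on $J$. So $w\le\sigma$ persists, and $\{w=\sigma\}$ has measure zero. Hence $j=-1$ almost everywhere on $[\tau_*+\theta,\tau_*+\sqrt\varepsilon]$.

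Since $\rho(\sqrt\varepsilon-2\theta)\to\infty$, (24) gives $w=-\lambda+o(1)$ at the end of $J$, and for as long afterwards as $j=-1$. On $[\tau_{i+1},\tau_{i+2}-\eta]$, $\bar\sigma$ is bounded away from $-\lambda$. Thus $w<\sigma$ and $j=-1$ persist up to $\tau_{i+2}-\eta$. This proves $(\mathrm P_{i+1})$.

**5. Escape:** Take $M$ from Lemma 5, which does not depend on $\varepsilon$. By Lemma 4, $|\bar\sigma|>M+1$ at some time reached after finitely many switches. For small $\varepsilon$, the constructed solution has $|\sigma|>M$ at that time. By Lemma 5, $\xi$ is unbounded on $\mathbb R$. It is bounded for $\tau\le0$, so it is unbounded in forward time. ∎

**Corollary 1** (Lipschitz margin). *Fix $k_p>0$ and $k_d\ge2\sqrt{k_p}$. Then*

$$\frac2{9\kappa}\,\frac{\omega_o}{\sqrt{k_p}}\ \le\ L^*\ \le\ \Big(\frac29+o(1)\Big)\frac{\omega_o}{\sqrt{k_p}} .$$

*The lower bound holds for all $\omega_o,T_s>0$. The upper bound holds as $\omega_o\to\infty$ and $T_s\to0$, at any relative speed, and it holds for every fixed $k_d>0$.*

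*Proof.* For the lower bound, apply Theorem 1 with $L_1=L_2=L_3=0$. For the upper bound, time shifts of the solution in Theorem 2 start arbitrarily near the equilibrium, and $\lambda>2/3$ is arbitrary. ∎

**Remark 4.** The two bounds agree asymptotically whenever $\kappa=1$. In that case, derivative gain beyond critical damping does not change the leading term of the margin. For one axis with the Euclidean norm, $\kappa<1.05$ when $k_p\ge25$, and $\kappa\to1$ as $k_p\to\infty$. So $2/9$ is also the best constant in this bound for the prior class of [1].

## VI. CONCLUSION

The existing Neural-ESO certificate stops at $L_N<1$. For double-integrator axes with an ideal rate limiter and at least critical damping, we extended regional boundedness to $L_N<2\omega_o/(9\kappa\sqrt{k_p})$. A linear prior shows that $2/9$ cannot be improved for fast observers and short delays.

The constants $\delta$ and $\varepsilon_0$ were not computed, and the factor $\kappa$ remains as a gap for the Euclidean norm. The exact margins for underdamped gains and for a sampled limiter are left open.
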